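# Propagating Bloch modes and the Landauer conductance of isotropic conductors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $N$-channel conductor is repeated periodically, the number $n$ of Bloch modes propagating in each direction is a multichannel form of its Thouless conductance. We assume that the channels are mixed isotropically, as in DMPK theory, with symmetry index $\beta=1$ or $2$. Let the Landauer conductance $g$ tend to infinity with $g\le N-N^{3/4}$, and put $1/G=1/g-1/N$. We prove that, whatever the individual transmission eigenvalues, $(n-\sqrt{G/\pi})/(G/\pi)^{1/4}$ converges in law to a centred Gaussian of variance $2(\sqrt2-1)/\beta$. For the DMPK process started from a Haar distributed reflectionless matrix, we also find the exact joint law of the Floquet exponents, at every length and every $N$.

## 1. Introduction

Edwards and Thouless [12] proposed to read off the conductance of a disordered sample from the band structure of the crystal obtained by repeating it periodically. Landauer [19] expressed it through transmission probabilities between two leads. The scaling theory of localization relies on both descriptions. We prove a precise relation between them under the isotropy hypothesis of Dorokhov, Mello, Pereyra and Kumar (DMPK), see [5, 21].

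We use the setting of Butz [8]. The transfer matrix of an $N$-channel conductor belongs to
$$\mathcal G_2=\{M\in\mathbb C^{2N\times2N}:M^*\Sigma_zM=\Sigma_z\},\qquad \Sigma_z=\mathrm{diag}(1_N,-1_N).$$
With time-reversal symmetry it belongs to the subgroup $\mathcal G_1\cong Sp(2N,\mathbb R)$ preserving the real space $\{(v,\bar v)\}$. Let $\mathcal K\subset\mathcal G_\beta$ consist of the unitaries $\mathrm{diag}(U_+,U_-)$, where $U_-=\overline{U_+}$ if $\beta=1$. Every transfer matrix can be written as
$$M=\mathcal U\,a(x)\,\mathcal V,\qquad a(x)=\begin{pmatrix}\cosh x&\sinh x\\ \sinh x&\cosh x\end{pmatrix},\qquad \mathcal U,\mathcal V\in\mathcal K,$$
with $x$ real and diagonal. The transmission eigenvalues are $T_k=\cosh^{-2}x_k$. A random $M$ is *isotropic* if $\mathcal U,\mathcal V$ can be taken Haar distributed, independent of each other and of $x$. The Landauer conductance, before and after removal of the contact resistance $1/N$, is
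$$g=\sum_{k=1}^NT_k,\qquad G=\Big(\frac1g-\frac1N\Big)^{-1}.$$

The periodic crystal is governed by the *eigenvalues* of $M$. Their moduli are $e^{\pm\kappa_1},\dots,e^{\pm\kappa_N}$, with Floquet exponents $\kappa_k\ge0$. The number of Bloch modes propagating in each direction is
$$n=\#\{k:\kappa_k=0\}.$$
For $N=1$, the energy average of $n/2\pi$ is the Thouless conductance as defined by Bruneau, Jakšić, Last and Pillet [6]. We work at a fixed energy. Our main result says that for a good conductor, $n$ depends on the transmission eigenvalues only through their sum, even on the scale of its fluctuations.

**Theorem 1.** *Let $\beta\in\{1,2\}$. Consider any sequence of isotropic transfer matrices with deterministic transmission eigenvalues in $(0,1]$, such that $g\to\infty$ and $g\le N-N^{3/4}$. Then*
$$\frac{n-\sqrt{G/\pi}}{(G/\pi)^{1/4}}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\frac{2(\sqrt2-1)}{\beta}\Big).\tag{1}$$
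*In particular, $\pi n^2/G\to1$ in probability.*

*Remark.* No limiting density of the $T_k$ is assumed, and $g$ may grow arbitrarily slowly compared with $N$. A tunnel barrier with all $T_k$ tiny and a constriction with some fully open channels obey the same law.

A square-root law for the mean of $n$ was predicted semiclassically by Faure [13]. It was developed and tested numerically for periodic waveguides and chains of chaotic cavities in [3, 4, 26]. Other versions of the Thouless relation have also been studied numerically, for example in [9]. The rigorous comparisons in [6, 7] concern one channel. For several channels, Sadel's formula [22] gives the mean of $\sum_k\kappa_k$, but does not count the vanishing exponents. We know of no earlier proof of (1), or of the law of large numbers it contains.

The reference model in our proof is the DMPK process
$$\mathrm dM(s)=\mathrm d\mathcal L(s)\,M(s),\qquad \mathcal L=\begin{pmatrix}\mathfrak a_+&\mathfrak b\\ \mathfrak b^*&\mathfrak a_-\end{pmatrix},\tag{2}$$
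driven by the matrix Brownian motion of [8]. The law of $\mathcal L$ is invariant under conjugation by $\mathcal K$, and the $\mathrm{Re}\,\mathfrak b_{kk}(s)$ are independent Brownian motions of variance
$$t=\frac{s}{\beta N+2-\beta}.$$
Butz proved that the transmission eigenvalues leave the degenerate point $T_k=1$ at once and never collide. Ohm's law was proved in [2]. For $\beta=2$, Wang and Wolfs [25] obtained their local statistics, and universal conductance fluctuations throughout the metallic regime. These results all concern singular values of $M(s)$. Its eigenvalues turn out to be described by particles which do collide.

Put $\gamma_k=1+\beta(k-1)$. Given continuous paths $B_k$ with $B_k(0)=\gamma_kt$, define particles $X_k$ on the time interval $[0,t]$ as follows.

* For $\beta=2$, particle $k$ follows $B_k$ until it hits $0$, where it is absorbed.
* For $\beta=1$, each particle receives one of two colours by an independent fair coin toss. It is initially *free* and follows $B_k$. When two free particles $j,k$ of the same colour meet, they form a *pair*. Both then follow $(B_j+B_k)/2$ and ignore all other particles. A free particle or a pair that hits $0$ is absorbed there.

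**Theorem 2.** *Let $\beta\in\{1,2\}$ and $s>0$. Let $M(s)$ solve (2), with $M(0)$ Haar distributed on $\mathcal K$ and independent of $\mathcal L$. The unordered Floquet exponents of $M(s)$ have the law of $X_1(t),\dots,X_N(t)$ driven by independent standard Brownian motions.*

*Put $p_k=\operatorname{erfc}(\gamma_k\sqrt{t/\beta})$. For $\beta=2$, $n$ is distributed as a sum of independent Bernoulli variables with means $p_1,\dots,p_N$. For $\beta=1$, $|u|=1$ and $|u-1|\le\frac14$,*
$$\Big|\mathbb E\,u^n-\prod_{k=1}^N\big(1+(u^2-1)p_k\big)^{1/2}\Big|\le C|u-1|,\tag{3}$$
*with an absolute constant $C$. For both $\beta$, (1) holds with $G$ replaced by $G_t=1/(\beta t)$, provided $G_t\to\infty$ and $N\ge\sqrt{G_t}\log G_t$.*

The last assertion covers the metallic regime $1\le s\ll N$. The Haar initial condition makes $M(s)$ isotropic. It gives the same transmission eigenvalues as the condition $M(0)=1$ of [8].

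In subsections 2.1 and 2.2 we express the law of the $\kappa_k$ through the Iwasawa coordinates of $M$. We use the integration over invariant subspaces of Dedieu and Shub [10], combined with spherical representations as in [1]. Iwasawa coordinates of wires are also used in [15]. Our pairing formula was guided by Herb's two-structures [17]. The particle picture of subsection 2.3 has a precedent in the real Ginibre ensemble, whose real eigenvalues obey a square-root law [11] and are related to annihilating Brownian motions [24].

Universality is established in subsections 2.4 and 2.5. The key fact is that $G$ is almost conserved when channels are closed one at a time.

## 2. Rigorous analysis of the Bloch spectrum

Throughout, constants $c,C>0$ in estimates are absolute.

### 2.1. Iwasawa coordinates

Let $e_k^+=(e_k,e_k)/\sqrt2$, and let $V_j$ be the span of $e_N^+,\dots,e_{N-j+1}^+$. These are null subspaces for $\Sigma_z$. For $\beta=1$ we take real spans and use the symplectic form.

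The Iwasawa decomposition is $M=\mathcal U a(\xi)\mathcal N$, where $\mathcal U\in\mathcal K$ and $\mathcal N$ is unipotent and preserves all $V_j$. Thus
$$e^{2(\xi_{k+1}+\dots+\xi_N)}=\det\big[\langle Me_i^+,Me_j^+\rangle\big]_{i,j>k}.\tag{4}$$
The positive restricted roots are $2\xi_k$, with multiplicity $1$, and $\xi_k\pm\xi_j$ for $j<k$, with multiplicity $\beta$. Their half-sum is $\gamma\cdot\xi$. The Weyl group $W$ consists of the signed permutations.

For isotropic $M$, define
$$\alpha(\mathrm d\xi)=e^{-\gamma\cdot\xi}\,\mathbb P(\xi(M)\in\mathrm d\xi).$$
Harish-Chandra's integral $\int_{\mathcal K}e^{(\nu-\gamma)\cdot\xi(M\mathcal V)}\mathrm d\mathcal V$ is $W$-invariant in $\nu$ [16, Theorem IV.4.3]. Hence
$$\alpha\text{ is }W\text{-invariant}.\tag{5}$$

We also need the finite-dimensional characters. For $\beta=1$, write the eigenvalues as $z_a^{\pm1}$ and put $s_j(z)=z^j-z^{-j}$. For integers $0<\ell_1<\dots<\ell_N$,
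$$\chi_\ell=\det[s_{\ell_b}(z_a)]\big/\det[s_b(z_a)].$$
Call this character *spherical* if all $\lambda_a=\ell_a-a$ are even.

For $\beta=2$, the eigenvalues are $z_1,\dots,z_{2N}$. For $m_1<\dots<m_{2N}$ in $\mathbb Z+\frac12$,
$$\chi_m=\det[z_a^{m_b}]\big/\det[z_a^{b-N-1/2}].$$
Call it spherical if $m=\{\pm\ell_1/2,\dots,\pm\ell_N/2\}$ with $0<\ell_1<\dots<\ell_N$. In both cases $\ell=\gamma$ gives the constant character $1$.

By the Cartan–Helgason theorem [16, Theorem V.4.1], the spherical representations are exactly those with a $\mathcal K$-fixed vector. That vector is unique up to scale, and its normalized matrix coefficient is Harish-Chandra's integral at $\nu=\ell$. Averaging a representation over $\mathcal K$ projects onto the fixed vectors. Therefore, for bounded isotropic $M$,
$$\mathbb E\,\chi(M)=\int e^{\ell\cdot\xi}\alpha(\mathrm d\xi)\quad\text{if }\chi\text{ is spherical},\qquad \mathbb E\,\chi(M)=0\quad\text{otherwise}.\tag{6}$$

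**Lemma 3.** *Let $M$ be isotropic and almost surely not in $\mathcal K$. Then $\xi$ has a density. Almost surely, a spectral radius larger than $1$ is attained by just one simple eigenvalue or, for $\beta=1$, by just one conjugate pair of simple eigenvalues.*

*Proof.* Condition on $x\ne0$. By Kostant's convexity theorem [18], the analytic map $\mathcal V\mapsto\xi(a(x)\mathcal V)$ has as its image the convex hull of $Wx$, which has interior points. Since $\mathcal K$ is connected, the map is a submersion almost everywhere. This gives the density.

A tie in modulus of the excluded kind gives a relation $\prod z_a^{j_a}=1$ with a nonzero integer vector $j$. Take the product of $\prod z_a^{j_a}-1$ over all labellings of the eigenvalues of $\mathcal Ua(x)$. This is an analytic function of $\mathcal U$. For diagonal $\mathcal U$ the matrix splits into $2\times2$ blocks, and the resulting vectors $(z_a)$ cover an open subset of the unit torus. So the function is not identically zero, and it vanishes with probability zero. ∎

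### 2.2. From Iwasawa coordinates to eigenvalues

Let $f:[0,\infty)\to\mathbb C$ be bounded and measurable, and write $f_0=f(0)$. Identities in this subsection are understood off finitely many hyperplanes. Put
$$p(x)=\operatorname{sgn}(x)f(|x|),\quad q(x)=\operatorname{sgn}(x)f(|x|)^2,\quad \omega(x)=2f_0\mathbf 1_{x<0},\quad \tilde f=p+\omega.$$
With $c=(x+y)/2$ and $d=(y-x)/2$, define
$$\begin{aligned}F(x,y)={}&\operatorname{sgn}(|y|-|x|)\,p(x)p(y)+\omega(x)p(y)-p(x)\omega(y)\\&+2q(c)\mathbf 1_{d<0}-2q(d)\mathbf 1_{c<0}+4f_0^2\,\mathbf 1\{x<y<0\text{ or }0<x<-y\}.\end{aligned}$$
Then $F(x,y)=f(x)f(y)$ for $0<x<y$. Comparing terms gives
$$F(x,y)+F(y,x)=2\big(q(c)+2f_0^2\mathbf 1_{c<0}\big),\qquad F(x,y)+F(-x,y)=2f_0\tilde f(y).\tag{7}$$
These relations determine $F$ from its values on $0<x<y$. In particular, $F\equiv1$ when $f\equiv1$.

For $\beta=2$, set $\Psi(y)=\prod_k\tilde f(y_k)$ and $\Phi_\ell=\Psi$.

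For $\beta=1$, let $\Psi(y_1,\dots,y_m)$ be the Pfaffian of the antisymmetric matrix with entries $F(y_a,y_b)$ for $a<b$. If $m$ is odd, a last column with entries $\tilde f(y_a)$ is first appended; we call it the border. The empty Pfaffian is $1$. Set
$$\Phi_\ell(\xi)=2^{-N}\sum_{S\subset\{1,\dots,N\}}(-1)^{\sum_{a\in S}\lambda_a}\,\Psi(\xi_S)\Psi(\xi_{S^c}),$$
where subvectors are listed in the order of their indices.

**Theorem 4.** *Let $M$ be bounded, isotropic and almost surely not in $\mathcal K$. Then*
$$\mathbb E\Big[\chi(M)\prod_kf(\kappa_k)\Big]=\int e^{\ell\cdot\xi}\,\Phi_\ell(\xi)\,\alpha(\mathrm d\xi).\tag{8}$$
*For $\beta=2$ and nonspherical $\chi$, the right side is to be read as $0$. In particular, even without boundedness,*
$$\mathbb E\prod_kf(\kappa_k)=\mathbb E\,\Phi_\gamma(\xi).\tag{9}$$

*Proof.* Formula (9) follows from (8) by conditioning on $x$. We prove (8) by induction on $N$, the case $N=0$ being trivial.

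Let $f^0=f\mathbf 1_{\{0\}}$. For $f^0$, each side of (8) is a constant times $f_0^N$. It suffices to prove that both sides change by the same amount on passing from $f^0$ to $f$. Indeed, for $f\equiv1$ the sides agree by (6), so the two constants must then agree as well.

*The change of the right side.* Replace $f$ by $f\mathbf 1_{[0,v]}$ and let $v$ increase from $0$. Then $\Phi_\ell(\xi)$ can jump only at the distinct values $|\xi_a|$ and $|\xi_a\pm\xi_b|/2$. A superscript $<v$ will indicate the use of $f\mathbf 1_{[0,v)}$, and $\setminus a$ the deletion of entry $a$.

We claim that the jump at $|\xi_a|$ is
$$\epsilon_a\,p(\xi_a)\,\Phi^{<|\xi_a|}_{\ell\setminus a}(\xi\setminus a),\tag{10}$$
where $\epsilon_a=1$ for $\beta=2$, and $\epsilon_a=(-1)^{N-a}\mathbf 1\{\ell_a-N\text{ even}\}$ for $\beta=1$.

For $\beta=1$ and $a<b$, put $c=(\xi_a+\xi_b)/2$ and $d=(\xi_b-\xi_a)/2$. We claim that the jumps at $|c|$ and $|d|$ add up to
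$$\epsilon_{ab}\Big[q(c)\mathbf 1_{d<0}\,\Phi^{<|c|}_{\ell\setminus ab}-q(d)\mathbf 1_{c<0}\,\Phi^{<|d|}_{\ell\setminus ab}\Big](\xi\setminus ab),\tag{11}$$
where $\epsilon_{ab}=(-1)^{a+b+1}\mathbf 1\{\ell_a+\ell_b\text{ odd}\}$.

For $\beta=2$ the claim is immediate. For $\beta=1$, consider $\Psi(\xi_S)$ with $a\in S$. At $v=|\xi_a|$, entry $(b,a)$ of its matrix jumps by $p(\xi_a)\tilde f^{<v}(\xi_b)$, for every $b\ne a$. If $|S|$ is even, this column becomes the border of the smaller Pfaffian. If $|S|$ is odd, it duplicates the existing border and contributes nothing, while the border entry in row $a$ jumps by $p(\xi_a)$. Either way, $\Psi(\xi_S)$ jumps by
$$(-1)^{\#\{b\in S:\,b>a\}}\,p(\xi_a)\,\Psi^{<v}(\xi_{S\setminus a}).$$
Deleting $a$ raises $\lambda_b$ by one for $b>a$. So the two possible colours of $a$ yield the coefficient $\frac12[(-1)^{\lambda_a}+(-1)^{N-a}]=\epsilon_a$.

At $|c|$ and $|d|$, only entry $(a,b)$ jumps, and only if $a,b$ have the same colour. The two choices of that colour yield $\frac14[(-1)^{\lambda_a+\lambda_b}+(-1)^{b-a-1}]=\epsilon_{ab}/2$. This proves (10) and (11).

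*The change of the left side.* This is the contribution of matrices with spectral radius above $1$. By Lemma 3, such a matrix has a unique dominant invariant subspace $E$. It is a null line or, for $\beta=1$, a null plane with nonreal eigenvalues.

The group $\mathcal K$ acts transitively on the manifold of null subspaces of dimension $j$. For each fixed $E$, the subspace $ME$ is uniformly distributed. The Kac–Rice formula for fixed points therefore gives, as in [10, 1],
$$\mathbb E\sum_{E:\,ME=E}\phi\big(M|_E,M|_{E^\perp/E}\big)=\mathbb E\big[\phi(Z,M')\,|J|\big].\tag{12}$$
Here $\phi$ is a bounded function of the eigenvalues, and $\perp$ refers to the invariant form. The pair $(Z,M')$ consists of the maps induced on $V_j$ and $V_j^\perp/V_j$ by $M$ conditioned on $MV_j=V_j$. Finally, $J=\det(1-D)$, where $D$ is the derivative of the action at this fixed point.

The conditioning replaces the Iwasawa factor $\mathcal U$ by a Haar element of the stabilizer of $V_j$ in $\mathcal K$. That stabilizer is $U(1)\times\mathcal K_{N-1}$ for $\beta=2$, $j=1$, and $O(j)\times\mathcal K_{N-j}$ for $\beta=1$. Consequently each of $Z,M'$ is isotropic given the other. The Iwasawa coordinates of $M'$ are $\xi_1,\dots,\xi_{N-j}$, those of $Z$ are the remaining ones, and their joint law is the original law of $\xi$.

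We choose $\phi$ to be $\chi\prod f(\kappa_k)$ times the indicator that $E$ is dominant. On this event all eigenvalues of $D$ have modulus below $1$, so $J>0$. If $z$ is an eigenvalue of $Z$, dominance amounts to requiring $|z|>1$ and using $f^{<\log|z|}$ for $M'$. Below, $\mu$ runs over the eigenvalues of $M'$.

*Lines, $\beta=2$.* Here $z=e^{\xi_N+i\theta}$ with $\theta$ uniform. Put $z^*=1/\bar z$. The derivative has complex eigenvalues $\mu/z$ and one real eigenvalue $|z|^{-2}$. Since the $\bar\mu$ are a permutation of the $1/\mu$,
$$J=(1-z^*/z)\prod_\mu(1-\mu/z)(1-z^*/\mu).$$
This is $e^{-\gamma_N\xi_N}$ times the quotient of the character denominators of $M$ and $M'$. Expanding the numerator along the rows of $z^*$ and $z$ gives
$$\chi_mJ=e^{-\gamma_N\xi_N}\sum_{a<b}(-1)^{a+b+1}\big(z^{*m_a}z^{m_b}-z^{*m_b}z^{m_a}\big)\chi_{m\setminus ab}(M').$$
The average over $\theta$ forces $m_a=-m_b$. By induction, the term then vanishes unless $\chi_m$ is spherical, in which case $a+b=2N+1$.

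*Lines, $\beta=1$.* Here $z=\pm e^{\xi_N}$ with a fair sign, and $J=(1-z^{-2})\prod_\mu(1-\mu/z)$. Expanding along one row gives
$$\chi_\ell J=z^{-N}\sum_a(-1)^{N-a}s_{\ell_a}(z)\,\chi_{\ell\setminus a}(M').$$
The average over the sign forces $\ell_a-N$ to be even.

For both values of $\beta$, the induction hypothesis now gives the contribution of lines as
$$\sum_a\epsilon_a\int_{\xi_N>0}f(\xi_N)\big(e^{\ell_a\xi_N}-e^{-\ell_a\xi_N}\big)e^{(\ell\setminus a)\cdot\xi'}\,\Phi^{<\xi_N}_{\ell\setminus a}(\xi')\,\alpha(\mathrm d\xi),$$
where $\xi'=\xi(M')$. Use (5) to reverse $\xi_N$ in the second term, and then to move it to position $a$. The result is the integral of the jumps (10) against $e^{\ell\cdot\xi}\alpha$.

*Planes, $\beta=1$.* Put $c=(\xi_N+\xi_{N-1})/2$ and $d=(\xi_N-\xi_{N-1})/2$. The eigenvalues of $Z$ are $z,\bar z=e^{c\pm i\theta}$. The derivative has eigenvalues $z^{-2},\bar z^{-2},|z|^{-2},\mu/z,\mu/\bar z$. Thus $J$ is $|z|^{2-2N}/(z-\bar z)$ times the quotient of the character denominators. With $\ell_\pm=\ell_b\pm\ell_a$, expansion along two rows gives
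$$\chi_\ell J=2e^{-(2N-1)c}\sum_{a<b}(-1)^{a+b+1}\Big[\sinh(\ell_+c)\frac{\sin\ell_-\theta}{\sin\theta}-\sinh(\ell_-c)\frac{\sin\ell_+\theta}{\sin\theta}\Big]\chi_{\ell\setminus ab}(M').$$
The event $\det Z>0$ has probability $\frac12$, independently of $\xi$ and $M'$. On this event, $e^{-c}Z$ is isotropic in $SL(2,\mathbb R)$, with Iwasawa coordinate $d$.

Apply the case $N=1$ of (8), with $f=\mathbf 1_{\{0\}}$, conditionally on $c$ and $M'$. It replaces $\mathbf 1\{z\notin\mathbb R\}\sin(k\theta)/\sin\theta$ by $2e^{(k-1)d}\mathbf 1\{d<0,\ k\text{ odd}\}$. Since $(2N-1)c+d=\gamma_N\xi_N+\gamma_{N-1}\xi_{N-1}$, planes contribute
$$\sum_{a<b}\epsilon_{ab}\int_{c>0>d}2f(c)^2\big[\sinh(\ell_+c)e^{\ell_-d}-\sinh(\ell_-c)e^{\ell_+d}\big]e^{(\ell\setminus ab)\cdot\xi'}\Phi^{<c}_{\ell\setminus ab}(\xi')\,\alpha(\mathrm d\xi).$$
The maps $c\mapsto-c$ and $c\leftrightarrow d$ belong to $W$, and $\ell_+c+\ell_-d=\ell_a\xi_{N-1}+\ell_b\xi_N$. By (5), the last sum is therefore the integral of the jumps (11) against $e^{\ell\cdot\xi}\alpha$. This completes the induction. ∎

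### 2.3. Equality in distribution with the particle system

**Lemma 5.** *Let $B$ be a Brownian motion in $\mathbb R^m$ with $0<B_1(0)<\dots<B_m(0)$. Let $X$ be the particle system it drives, with all colours equal if $\beta=1$. If $h$ is invariant under signed permutations and $h(B(t))$ is integrable, then*
$$\mathbb E\big[h(B(t))\Psi(B(t))\big]=\mathbb E\Big[h(B(t))\prod_kf(X_k(t))\Big].$$

*Proof.* For $\beta=2$, reflect each coordinate after its first zero and use $\tilde f(y)+\tilde f(-y)=2f_0$.

For $\beta=1$, expansion of the Pfaffian and (7) give
$$\begin{aligned}\Psi(y_1,y_2,\dots)+\Psi(-y_1,y_2,\dots)&=2f_0\,\Psi(y_2,\dots),\\ \Psi(\dots,y_i,y_{i+1},\dots)+\Psi(\dots,y_{i+1},y_i,\dots)&=2\big(q(c)+2f_0^2\mathbf 1_{c<0}\big)\Psi(y\setminus\{i,i+1\}),\end{aligned}$$
where $c=(y_i+y_{i+1})/2$. In the first identity the summed first row becomes a border, or duplicates the existing one apart from its last entry. In the second, all terms not containing entry $(i,i+1)$ cancel.

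We use induction on $m$, for all times $t$. Stop at the first collision or absorption. Almost surely only one event occurs at that instant. If none occurs before $t$, then $\Psi(B(t))=\prod f(B_k(t))$, as required.

If $B_1$ hits $0$, reflect its future. If $B_i$ and $B_{i+1}$ meet, exchange their futures. Both operations preserve the law of $B$ and the value of $h$, so the identities above remove these coordinates from $\Psi$. Condition on their paths and apply the induction hypothesis to the other coordinates.

For a pair, finally reflect its centre after the centre first hits $0$. This is the signed permutation $(y_i,y_{i+1})\mapsto(-y_{i+1},-y_i)$. It turns the factor $q(c)+2f_0^2\mathbf 1_{c<0}$ into $f(X_i(t))^2$. ∎

We will need a bound on the number of free particles for $\beta=1$. Those of one colour can be realized as tokens on coalescing Brownian paths. A token is removed when it meets another token or hits $0$. Coalescing Brownian motions from any initial set have intensity at most $(\pi\tau)^{-1/2}$ at time $\tau$ [23]. Hence, for every interval $I$,
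$$\mathbb E\,\#\{\text{free particles in }I\text{ at time }\tau\}\le 2|I|/\sqrt{\pi\tau}.\tag{13}$$

*Proof of Theorem 2.* If $M$ has Iwasawa factor $\mathcal U$, then $\xi(M''M)=\xi(M''\mathcal U)+\xi(M)$. The multiplicative increments of (2) are independent, stationary and invariant in law under conjugation by $\mathcal K$. So $\xi(M(s))$ is a continuous process with stationary independent increments.

The differential of $\xi$ at the identity sends $\mathcal L$ to $(\mathrm{Re}\,\mathfrak b_{kk})_k$. Thus $\xi(M(s))$ is Gaussian with covariance $t\,1_N$, and (5) forces its mean to be $\gamma t$. Formula (9) and Lemma 5, applied to each colour in turn, give
$$\mathbb E\prod_k f(\kappa_k)=\mathbb E\prod_k f(X_k(t)).$$
These expectations determine the unordered law. The Bernoulli statement for $\beta=2$ follows from the reflection principle.

Let $\beta=1$, and rescale so that the final time is $1$ and the starting points are $k\sqrt t$. Define
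$$w(y,\tau)=\operatorname{erfc}\frac{y}{\sqrt{1-\tau}},\qquad H=1+(u^2-1)w,\qquad \Pi_\tau=\prod_kH(X_k(\tau),\tau)^{1/2}.$$
Here $|H-1|\le\frac12$ and $|H|\le1$. The process $\Pi$ is continuous, starts at the product in (3), and tends to $u^n$ as $\tau\uparrow1$.

Absorbed particles contribute constant factors. A pair contributes the factor $H$, which has no drift because $(\partial_\tau+\frac14\partial_y^2)w=0$. By Itô's formula, the drift of $\Pi$ is therefore bounded by
$$C|u-1|\sum_{k\text{ free}}\big(|\partial_y^2w|+|\partial_yw|^2\big)(X_k(\tau),\tau).$$
By (13), its expectation is at most $C|u-1|\,\tau^{-1/2}(1-\tau)^{-1/2}$. Integration over $\tau$ proves (3).

For both $\beta$ and $u=e^{i\varphi}$ with $\varphi\to0$, we now have
$$\mathbb E\,u^n=\exp\Big(i\varphi\sum p_k-\frac{\varphi^2}{\beta}\sum p_k(1-p_k)+O\big(|\varphi|^3\textstyle\sum p_k\big)\Big)+O(|\varphi|).$$
Recall that $\int_0^\infty\operatorname{erfc}=1/\sqrt\pi$ and $\int_0^\infty\operatorname{erfc}^2=(2-\sqrt2)/\sqrt\pi$. For $N\ge\sqrt{G_t}\log G_t$, comparison of sums with integrals gives
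$$\sum p_k=\sqrt{G_t/\pi}+O(1),\qquad \sum p_k(1-p_k)=(\sqrt2-1)\sqrt{G_t/\pi}+O(1).$$
Taking $\varphi$ proportional to $G_t^{-1/4}$ proves the central limit theorem. ∎

For a general conductor, the same reflections allow us to discard coordinates that are unlikely to be negative.

**Lemma 6.** *Let $M$ be isotropic and almost surely not in $\mathcal K$. Fix $K\le N$ and $t>0$. Given $\xi$, drive $K$ particles by independent Brownian bridges from $\gamma_kt$ to $\xi_k$, $k\le K$. If $n'$ particles are absorbed by time $t$, then for $|u|=1$,*
$$|\mathbb E\,u^n-\mathbb E\,u^{n'}|\le C\sum_{k=K+1}^Nk\,\mathbb P(\xi_k<0).$$

*Proof.* Take $f(0)=u$ and $f=1$ elsewhere. Let $\Phi^{(k)}$ be the function $\Phi_\gamma$ for $k$ channels, evaluated at $\xi_1,\dots,\xi_k$. By (9), $\mathbb E\Phi^{(N)}=\mathbb Eu^n$.

Let $B$ be a Brownian motion started from $\gamma t$. The density of $B(t)$ is proportional to $e^{\gamma\cdot y-|y|^2/2t}$. By Lemma 3 and (5), the law of $\xi$ has a $W$-invariant density $h$ relative to it. Weighting by $h(B(t))$ turns the paths into bridges ending at $\xi$. So Lemma 5 gives $\mathbb E\Phi^{(K)}=\mathbb Eu^{n'}$.

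For our $f$ and $y>0$, we have $\tilde f(y)=1$ and $F(x,y)=\tilde f(x)$. Appending a positive last coordinate therefore leaves $\Psi$ unchanged. Hence
$$\mathbb E\Phi^{(k)}-\mathbb E\Phi^{(k-1)}=\mathbb E\big[(\Phi^{(k)}-\Phi^{(k-1)})\mathbf 1_{\xi_k<0}\big].$$
For $\beta=1$, fix the colours and expand the Pfaffian containing $k$ along that row. This gives at most $k$ terms. Each is a bounded function of $\xi_k$ and at most one other coordinate, multiplied by factors $\Psi$ of disjoint sets of the remaining coordinates. For $\beta=2$ there is one term of this form, and $\Phi^{(k-1)}$ has the same form for both $\beta$.

Condition on the other paths and apply Lemma 5 to each factor $\Psi$. It is replaced by a number of modulus one. Each term thus contributes at most $C\,\mathbb P(\xi_k<0)$. Summing over $k$ finishes the proof. ∎

### 2.4. Closing channels

From now on the $T_k$ are deterministic, with $g<N$ and $G\ge1$. The reflection matrix $R=-M_{++}^{-1}M_{+-}$ has the law of
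$$U\Theta V,\qquad \Theta=\mathrm{diag}(\vartheta_i),\quad \vartheta_i=\sqrt{1-T_i}.\tag{14}$$
Here $U,V$ are Haar unitaries, independent for $\beta=2$ and related by $V=U^T$ for $\beta=1$. In particular, $R$ and $e^{i\varphi}R$ have the same law.

Current conservation gives $(M_{++}^*M_{++})^{-1}=1-RR^*$. It also shows that the full Gram matrix in (4) is $(1-R)^*M_{++}^*M_{++}(1-R)$. Its inverse is
$$Q(R)=(1-R)^{-1}(1-RR^*)(1-R^*)^{-1}=(1-R)^{-1}+(1-R^*)^{-1}-1.\tag{15}$$
Let $Q_k$ be the upper left $k\times k$ corner of $Q(R)$. By (4) and Jacobi's identity for complementary minors,
$$e^{-2\xi_k}=\det Q_k/\det Q_{k-1}.\tag{16}$$

Starting from $R_N=R$, close the last channel repeatedly:
$$R_k=\begin{pmatrix}R'&v\\ v'&\rho\end{pmatrix},\qquad R_{k-1}=R'+\frac{vv'}{1-\rho}.$$
Then $(1-R_{k-1})^{-1}$ is the upper left corner of $(1-R_k)^{-1}$. Thus $Q_k=Q(R_k)>0$, and $\|R_k\|<1$. The conductance of the reduced system is $g_k=\operatorname{tr}(1-R_kR_k^*)$.

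Let $\mathcal F_k$ be generated by the singular values of $R_k,\dots,R_N$. Unitary changes of the first $k$ channels commute with closing the others. So, given $\mathcal F_k$, the matrix $R_k$ again has the form (14), with its own singular values.

We use concentration of Haar measure [20, Theorem 5.17]. A $1$-Lipschitz function $\phi$ of one or two independent Haar unitaries of size $k$, in the Hilbert–Schmidt norm $\|\cdot\|_2$, satisfies
$$\mathbb P(|\phi-\mathbb E\phi|>y)\le Ce^{-cky^2}.\tag{17}$$

**Lemma 7.** *Put $\bar g_k=(1/G+1/k)^{-1}$. For all $1\le k\le N$,*
$$\mathbb E\cosh(g_k-\bar g_k)\le C.$$

*Proof.* Fix $k\ge2$ and condition on $\mathcal F_k$. Write $\mathcal T=1-R_kR_k^*$, $\mathcal T'=1-R_k^*R_k$ and $\Delta=g_{k-1}-g_k$. Block inversion in (15) shows that
$$1-R_{k-1}R_{k-1}^*=P\mathcal TP^*,\qquad P=\big(1_{k-1},\ v/(1-\rho)\big).$$
Take the trace, using $|v|^2=1-\mathcal T'_{kk}-|\rho|^2$ and $\frac{1-|\rho|^2}{|1-\rho|^2}=1+2\,\mathrm{Re}\frac{\rho}{1-\rho}$. This gives the exact identity
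$$\Delta=2\,\mathrm{Re}\frac{(\mathcal TR_k)_{kk}}{1-\rho}-\frac{\mathcal T_{kk}\mathcal T'_{kk}}{|1-\rho|^2}.\tag{18}$$
Moreover, $|\Delta|\le C$, because $R_k$ and $R_{k-1}\oplus0$ are contractions differing by a matrix of rank at most $3$.

By the moments of a uniform unit vector, $\mathcal T_{kk}$ and $\mathcal T'_{kk}$ have mean $g_k/k$, variance at most $g_k/k^2$, and second moment at most $2g_k^2/k^2$. Likewise, $\mathbb E|(\mathcal TR_k)_{kk}|^2\le2g_k/k^2$. By (17), $\mathbb E|\rho|^4\le C/k^2$.

Averaging (18) over the phase of $R_k$ yields $-\mathcal T_{kk}\mathcal T'_{kk}/(1-|\rho|^2)$. Since $\mathcal T'_{kk}\le1-|\rho|^2$, this differs from $-\mathcal T_{kk}\mathcal T'_{kk}$ by at most $\mathcal T_{kk}|\rho|^2$. Hence
$$\mathbb E[\Delta\mid\mathcal F_k]=-g_k^2/k^2+O(g_k/k^2).$$
On $\{|\rho|\le\frac12\}$, identity (18) also gives
$$\Big|\Delta+\frac{g_k^2}{k^2}\Big|\le C\Big(|(\mathcal TR_k)_{kk}|+\Big|\mathcal T_{kk}-\frac{g_k}k\Big|+\Big|\mathcal T'_{kk}-\frac{g_k}k\Big|+\frac{g_k}k|\rho|\Big).$$
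The complementary event has probability at most $C/k^2$. Thus $\mathrm{Var}(\Delta\mid\mathcal F_k)\le C(g_k+1)/k^2$.

The deterministic sequence satisfies $\bar g_N=g$, $\bar g_k\ge\frac12$, and
$$\bar g_{k-1}-\bar g_k=-\bar g_k^2/k^2+O(\bar g_k/k^2).$$
Put $\delta_k=g_k-\bar g_k$ and $\theta=(g_k+\bar g_k)/k^2\le1$. We have shown that
$$\delta_{k-1}=(1-\theta)\delta_k+O(\theta)+\eta,$$
where $\eta$ is bounded, conditionally centred, and has conditional variance at most $C\theta$. By convexity of $\log\cosh$ and the arithmetic–geometric mean inequality,
$$\mathbb E[\cosh\delta_{k-1}\mid\mathcal F_k]\le e^{C\theta}(\cosh\delta_k)^{1-\theta}\le(1-\theta)\cosh\delta_k+\theta e^C.$$
Let $\bar\theta=\bar g_k/k^2$. We always have $\theta\ge\bar\theta$, and $\theta\le C'\bar\theta$ whenever $\cosh\delta_k\le e^C$. The right side is therefore at most $(1-\bar\theta)\cosh\delta_k+C''\bar\theta$. Since $\bar\theta$ is deterministic and $\delta_N=0$, downward induction proves the lemma. ∎

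**Lemma 8.** *For all $1\le k\le N$,*
$$\mathbb P(\xi_k<0)\le C\exp\big(-ck^2/(k+G)\big).$$

*Proof.* By (15) and (16), $e^{2\xi_k}=|\mathcal T^{-1/2}(1-R_k)e_k|^2$. The Cauchy–Schwarz inequality gives $|1-\rho|^2\le\mathcal T_{kk}e^{2\xi_k}$. So $\xi_k<0$ implies
$$(R_kR_k^*)_{kk}<2\,\mathrm{Re}\,\rho.$$
Condition on $\mathcal F_k$ and use (14) for $R_k$. Represent the last row of $U$ and the last column of $V$ as normalized standard complex Gaussian vectors $\zeta,\zeta'$. They are independent for $\beta=2$ and equal for $\beta=1$.

Outside an event of probability $Ce^{-ck}$, we have $|\zeta|\le2|\zeta'|$. The preceding inequality then implies
$$\sum_i\big(\vartheta_i^2|\zeta_i|^2-4\vartheta_i\,\mathrm{Re}(\zeta_i\zeta_i')\big)<0.$$
The summands are independent, with means $\vartheta_i^2$ and subexponential norms at most $C\vartheta_i$. Since $\sum\vartheta_i^2=k-g_k$, Bernstein's inequality gives
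$$\mathbb P(\xi_k<0\mid\mathcal F_k)\le Ce^{-c(k-g_k)}.$$
Take $c\le1$ and apply Lemma 7, noting that $k-\bar g_k=k^2/(k+G)$. ∎

### 2.5. Gaussian approximation and proof of the main theorem

Assume the hypotheses of Theorem 1, so that $G\to\infty$ and $G\le N^{5/4}$. Set
$$t=\frac1{\beta G},\qquad K=\lceil\sqrt G\log G\rceil,\qquad L=\lfloor G^{4/5}\rfloor,\qquad \varepsilon=G^{-3/10}.$$
For large $G$ we have $K<L\le N$. We write $O_*(y)$ for a quantity bounded by $y$ times a fixed power of $\log G$. "With high probability" means with probability tending to one.

**Lemma 9.** *With high probability, $A=Q_L-1$ satisfies*
$$\|A\|\le6,\qquad \operatorname{tr}A=O_*(1),\qquad \operatorname{tr}A^2=\frac{2L^2}{G}\big(1+O_*(\varepsilon)\big).$$

*Proof.* By Lemma 7, with high probability
$$r:=L-g_L=\frac{L^2}{L+G}+O_*(1).$$
In particular $r=o(L)$. Condition on such singular values. In this proof write $R=R_L=U\Theta V$ and $S=VU$.

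Let $P$ project onto the coordinates with $\vartheta_i>\frac18$. Its rank is at most $64r$. For fixed unit vectors $v,w$, the quantity $v^*Sw$ is centred and $2$-Lipschitz in the Haar unitaries. By (17) and a $\frac14$-net of size $e^{O(r)}$, we have $\|PSP\|\le\frac14$ with high probability. Then
$$\|R^2\|=\|\Theta S\Theta\|\le\tfrac12.$$
Thus $A=\sum_{j\ge1}(R^j+R^{*j})$ has norm at most $6$. Truncating this series at $j\le\log^2G$ changes both traces by $o(1)$.

The trace of a word of length $j$ in $R,R^*$ is $Cj\sqrt r$-Lipschitz in the Haar unitaries. By (17), all words occurring in the truncated traces are simultaneously within $O_*(1)$ of their means, with high probability. By phase invariance, the mean vanishes unless $R$ and $R^*$ occur equally often. This proves the estimate for $\operatorname{tr}A$. Since $\sum_{j\ge3}\|R^j\|_2^2\le C\|R^3\|_2^2$, it also gives
$$\operatorname{tr}A^2=2r+2\,\mathbb E\|R^2\|_2^2+O\big(\mathbb E\|R^3\|_2^2\big)+O_*(1).$$

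Now $\mathbb E|S_{ab}|^2$ equals $1/L$ for $\beta=2$ and $(1+\delta_{ab})/(L+1)$ for $\beta=1$. Hence $\mathbb E\|R^2\|_2^2=r^2/L+O(1)$. Invariance under diagonal phases removes the cross terms in $\|R^3\|_2^2$, so
$$\mathbb E\|R^3\|_2^2=\sum_{a,b,c}\vartheta_a^2\vartheta_b^2\vartheta_c^2\,\mathbb E|S_{ab}S_{bc}|^2\le Cr^3/L^2.$$
Finally, $r+r^2/L=(L^2/G)(1+O(L^2/G^2))+O_*(1)$. The relative errors are of order $G^{-2/5}$ and $O_*(G^{-3/5})$, which proves the lemma. ∎

**Lemma 10.** *Put $Y_k=\xi_k/\sqrt t$. There is a coupling with independent variables $Y_k^0\sim\mathcal N(\gamma_k\sqrt t,1)$, $k\le K$, such that with high probability*
$$\sum_{k\le K}|Y_k-Y_k^0|\le G^{0.21}.$$

*Proof.* The law of $A$ is invariant under unitary conjugation for $\beta=2$. For $\beta=1$, $A$ is real symmetric and its law is invariant under orthogonal conjugation.

Put $A_1=A$, and let $1+A_{k+1}$ be the Schur complement of the upper left entry of $1+A_k$. The size of $A_k$ is $L_k=L-k+1$. Write
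$$b_k=(A_k)_{11},\qquad m_k=(A_k^2)_{11}.$$
By (16), $e^{-2\xi_k}=1+b_k$. Schur complementation preserves positivity and does not increase the largest eigenvalue. So $\|A_k\|\le6$ on the event of Lemma 9. On that event, whenever $|b_k|\le\frac12$,
$$\operatorname{tr}A_{k+1}=\operatorname{tr}A_k-\frac{b_k+m_k}{1+b_k},\qquad \operatorname{tr}A_{k+1}^2=\operatorname{tr}A_k^2+O(m_k).\tag{19}$$

Let $\mathcal H_k$ be generated by the spectra of $A_1,\dots,A_k$ and by $b_j,m_j$ for $j<k$. Given $\mathcal H_k$, the law of $A_k$ is still conjugation invariant. Thus $b_k$ and $m_k$ are quadratic forms in a uniform unit vector $\zeta/|\zeta|$, where $\zeta$ is a standard real or complex Gaussian vector. Bernstein's inequality shows that, with high probability and simultaneously for $k\le K$,
$$b_k=\frac{\operatorname{tr}A_k}{L_k}+O_*\Big(\frac{\|A_k\|_2}{L}\Big),\qquad m_k=\frac{\operatorname{tr}A_k^2}{L_k}+O_*\Big(\frac{\|A_k\|_2}{L}\Big).\tag{20}$$

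As long as $\operatorname{tr}A_k^2\le3L^2/G$ and $|\operatorname{tr}A_k|\le3KL/G$, these estimates give $b_k=O_*(G^{-1/2})$ and $m_k\le4L/G$. By (19), the relative change of $\operatorname{tr}A_k^2$ is then $O(K/L)=O_*(\varepsilon)$. Substituting in (20) and (19), each step decreases $\operatorname{tr}A_k$ by $(2L/G)(1+O_*(\varepsilon))$. The two assumed bounds therefore persist. With high probability, for all $k\le K$,
$$\|A_k\|\le6,\qquad \frac{\operatorname{tr}A_k}{L_k}=-\frac{2k}G+O_*\Big(\frac{\varepsilon}{\sqrt G}\Big),\qquad \frac{\operatorname{tr}A_k^2}{L_k^2}=\frac2G\big(1+O_*(\varepsilon)\big).\tag{21}$$

For each $k$, (21) is an $\mathcal H_k$-measurable event. Condition on $\mathcal H_k$ on this event, and let $A_k^\circ$ be the traceless part of $A_k$. Then
$$b_k-\frac{\operatorname{tr}A_k}{L_k}\overset d=\frac{\zeta^*A_k^\circ\zeta}{|\zeta|^2}.$$
Replacing $|\zeta|^2$ by $L_k$ costs $O(G^{-1/2}L^{-1/2})$ in mean absolute value. After diagonalization, the numerator is a sum of independent centred variables of total variance $(2/\beta)\|A_k^\circ\|_2^2$.

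The mean central limit theorem [14] bounds the Wasserstein-$1$ distance of a standardized independent sum from $\mathcal N(0,1)$ by a constant times the sum of its third absolute moments. Here that bound is
$$C\|A_k^\circ\|/\|A_k^\circ\|_2=O(\varepsilon).$$
By (21), the conditional law of $-b_k/(2\sqrt t)$ is consequently within $O_*(\varepsilon)$ of $\mathcal N(\gamma_k\sqrt t,1)$ in this distance.

Define $Y_k^0$ successively by conditional quantile coupling, with independent extra randomness at atoms. Each has its prescribed law given the past, so they are independent. The total expected coupling error, with the $k$-th term restricted to (21), is $O_*(K\varepsilon)=O_*(G^{1/5})$.

Finally, with high probability, $Y_k=-b_k/(2\sqrt t)+O_*(G^{-1/2})$ for all $k\le K$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* By Lemma 8, $\sum_{k>K}k\,\mathbb P(\xi_k<0)\to0$, uniformly in $N$. By Lemma 6, it suffices to prove (1) for $n'$.

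After rescaling, $n'$ counts the absorbed particles driven by bridges on $[0,1]$ from $\gamma_k\sqrt t$ to $Y_k$, $k\le K$. Let $n^0$ be the corresponding count for the endpoints $Y_k^0$. Those bridges are independent Brownian motions. By Theorem 2 with $K$ channels, $n^0$ satisfies (1). We will couple the two systems so that $(n'-n^0)/G^{1/4}\to0$ in probability.

Put $\sigma=G^{-0.45}$. Given $Y$ and $Y^0$, the relative entropy of the two bridge laws restricted to $[0,\sigma]$ is
$$\frac{\sigma}{2(1-\sigma)}\sum_{k\le K}(Y_k-Y_k^0)^2.$$
By Lemma 10 this is $O(G^{-0.03})$ with high probability. By Pinsker's inequality, we can couple the systems, with the same colours, so that they agree up to time $\sigma$ with high probability.

At time $\sigma$, all positions are below $C\log G$ with high probability. For $\beta=1$, (13) shows that at most $G^{0.23}$ particles are still free, again with high probability. Their later fate changes $n'-n^0$ by at most that number.

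It remains to compare the unabsorbed pairs for $\beta=1$, and the unabsorbed single particles for $\beta=2$. Given the endpoints and the past, they follow independent bridges. A bridge at position $y>0$ with endpoint $y'$ is absorbed with probability
$$\min\Big\{1,\exp\Big(-\frac{4yy'}{\beta(1-\sigma)}\Big)\Big\}.$$
For a pair, $y'$ is the average of its two endpoints. This probability is $Cy$-Lipschitz in $y'$. Couple the absorption indicators of the two systems optimally. The conditional expected number of mismatches is at most
$$C\log G\sum_{k\le K}|Y_k-Y_k^0|\le CG^{0.21}\log G.$$
Hence $|n'-n^0|\le2G^{0.23}$ with high probability. This is $o(G^{1/4})$, and (1) follows. ∎

### 2.6. General isotropic conductors

Theorem 1 holds along every admissible sequence of transmission eigenvalues. It can therefore be applied conditionally when these are random. If a sequence of isotropic conductors satisfies $g\to\infty$ in probability and $\mathbb P(g\le N-N^{3/4})\to1$, then (1) holds with each sample's own value of $G$.

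For example, a chaotic cavity described by the circular orthogonal or unitary ensemble is isotropic, and $g-N/2$ is bounded in probability [5]. Then $G-N$ is also bounded in probability. The periodic chain built from one such cavity therefore satisfies (1) with $G$ replaced by $N$.

The exponent $3/4$ serves only to make the intermediate size $L$ available, and we do not claim that it is optimal. Isotropy is used throughout. We have not proved (1) for $\beta=4$, or for microscopic models whose channel mixing is only approximately isotropic.
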